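# Worst-Case Optimal Emergency Frequency Control and a Converse of the Energy Method for Lossless Multi-Infeed Systems with Unknown Time-Varying Damping

Claude

*Autonomous unpublished manuscript*

**Abstract**—Emergency frequency control (EFC) in a multi-infeed hybrid AC-DC system should respect the line limits throughout the transient, but primal-dual EFC enforces them only in steady state. This paper asks what any controller can guarantee. The model is a lossless swing network with fixed voltages and inertia at every bus. The HVDC powers can change instantly within their reserves, and the damping gains are positive but otherwise unknown and time-varying. First, a relay driven by local frequency is shown to meet every closed state constraint that any controller, even a centralized one, can guarantee. Second, if the reserves cover a step fault and a convex energy test is passed, the relay keeps all line limits (set below 90°) and restores the frequency. The main result is the converse. Suppose that the buses without an infeed form a connected grid adjacent to every infeed. If the test fails on a line of that grid, then no controller can guarantee the limits, whatever the inertias are. For such grids, the classical energy barrier also decides exactly whether sufficiently large reserves can preserve synchronism under small additional disturbances.

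**Index Terms**—Multi-infeed hybrid AC-DC system, emergency frequency control, transient stability constraints, energy function, decentralized control.

## I. Introduction

### A. Motivation

In a multi-infeed hybrid AC-DC (MIDC) system, the blocking of one HVDC link creates a large power imbalance, and the healthy links provide the fastest reserve. Liu, Shen and Wang [1] observed that this emergency support can itself overload AC lines and endanger transient stability. They designed two EFC laws, one with a control center and one without, that restore the frequency and respect given line limits at minimum cost.

Their guarantee concerns the final equilibrium of a linearized model. Transient stability is decided before that equilibrium is reached, so two questions remain.

*1) Achievable Security.* For which faults can some controller keep the line limits at all times, given nonlinear flows and finite reserves?

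*2) Value of Coordination.* How much do communication and a control center enlarge this set of faults?

This paper studies both questions under the requirement that the guarantee be independent of the damping. The effective droop gain of a bus changes during an emergency, as dead zones are crossed, limiters engage and control laws are switched. We therefore allow every positive time-varying gain. This is a large uncertainty class. If the damping is known, our conditions remain sufficient but need not be necessary.

### B. Literature Review

Earlier work falls into three categories. The first is frequency control with operating constraints. Primal-dual controllers enforce line limits at equilibrium [1]–[4], and the controller of [5] bounds bus frequencies during the transient. These results analyze particular designs and do not determine what the best controller can achieve.

The second category is the energy method [6], [7] and its refinements [8], [9]. Closest to this paper is the work of Chertkov [10]. For a prescribed balancing action, he computes the energy barrier of the region with line angles below 90° by finitely many convex programs. These certificates are sufficient conditions, and their failure is inconclusive. We know of no earlier converse that holds for a given nonlinear network with given inertias against all controllers.

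The third category is decentralized control. Choosing inputs that make the transient energy decrease is a classical idea (see, e.g., [11]), and decentralized integral control is analyzed in [12]. Pates [13] shows that simple structured controllers are optimal for certain $H_2$ and $H_\infty$ problems on linear passive networks. The control laws used below are thus not new. The new results are their optimality for hard state constraints and the exact value of what they guarantee.

Three ideas in the proofs come from elsewhere: latching an oscillator at zero velocity, as in wave energy conversion [14]; composing flows of vector fields [15]; and incremental minimization for dry friction [16].

### C. Contribution

For the swing model of Section II, the contributions are as follows.

- A local frequency relay is worst-case optimal among all controllers, for every closed state constraint and every placement of the infeeds (Theorem 1). Communication cannot enlarge the set of faults that are survivable for all damping.
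- Under topology and reserve assumptions, one convex set describes the optimal guarantee. For increasing line characteristics, it gives the exact worst-case flow on every line between buses without an infeed, and the exact worst-case frequency deviation at those buses (Theorems 2 and 3). For sinusoidal flows, it gives a security test that is sufficient, and is necessary on those lines (Corollary 1).
- Under the topology assumption, for sinusoidal flows with unrestricted angles, an energy barrier is necessary for robust synchronism. It is also sufficient when the reserves are large enough (Theorem 4).

### D. Organization

Section II gives the model. Section III presents the control law and its guarantees. Section IV proves the converse results. Section V works out an example, and Section VI concludes.

## II. State Model of MIDC System

The post-fault grid is a connected graph $(\mathcal N,\mathcal E)$. The nonempty set $\mathcal N_D$ contains the *HVDC buses*, which have a working infeed or another fast reserve. The other buses form $\mathcal N_A$ and are called *AC buses*. The bus of a blocked converter belongs to $\mathcal N_A$.

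Let $x_i$ be the deviation of the phase angle from its pre-fault value. Line $e=ij$ carries $P_e=f_e(x_i-x_j)$. In the *sinusoidal model*, $f_e(s)=B_e\sin(\delta_e^0+s)$ with $B_e>0$ and $|\delta_e^0|<\pi/2$. In a *monotone model*, each $f_e$ is smooth and $0<b\le f_e'\le\overline b$ on $\mathbb R$. The DC power flow used in [1] is a monotone model. The dynamics are

$$\dot x_i=\omega_i,\qquad M_i\dot\omega_i=-D_i(t)\omega_i+p_i+u_i-\partial_iV(x),\qquad x(0)=\omega(0)=0,\tag{1}$$

$$V(x)=\sum_{e=ij\in\mathcal E}\int_0^{x_i-x_j}\big(f_e(s)-f_e(0)\big)\,ds .\tag{2}$$

The inertias $M_i>0$ are given, and the constant vector $p$ is the fault. An input is *admissible* if it is measurable, vanishes on $\mathcal N_A$, and satisfies $u_l(t)\in[\underline u_l,\overline u_l]$ on $\mathcal N_D$, where $\underline u_l<0<\overline u_l$. Unlike in [1], every bus has some inertia, however small. The converter lag is discussed in Section III.C.

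A *damping law* is any rule, possibly state dependent, that produces measurable gains $D_i(t)$ between two positive constants. These constants may depend on the law.

A *controller* is any mechanism that produces an admissible input. It may know the fault, the full state and the damping law. It *guarantees* a property if the property holds under every damping law. Each negative result below exhibits one damping law that works against all admissible inputs, so nothing more is assumed about controllers.

The transient stability constraints are

$$\underline P_e\le P_e(t)\le\overline P_e\qquad\text{for all } e\in\mathcal E,\ t\ge0,\tag{3}$$

where $\underline P_e<f_e(0)<\overline P_e$. In the sinusoidal model, both limits lie in $(-B_e,B_e)$. By continuity, (3) says that $x(t)$ stays in a polyhedron

$$\mathcal P=\{x:\ \underline s_e\le x_i-x_j\le\overline s_e\ \text{ for all } e=ij\},$$

with $f_e'>0$ on $[\underline s_e,\overline s_e]$. The following assumptions are used only where stated.

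**Assumption 1:** 1) There are at least two AC buses, and they induce a connected subgraph. 2) Every HVDC bus is adjacent to an AC bus.

**Assumption 2:** 1) $\sum_l\underline u_l<-\sum_ip_i<\sum_l\overline u_l$. 2) $\underline u_l<-p_l<\overline u_l$ for every $l\in\mathcal N_D$.

Assumption 2 says that the total reserve covers the imbalance, and that each infeed covers any imbalance at its own bus.

## III. Decentralized Emergency Frequency Control

### A. Relay Control Law

Each infeed opposes its own frequency deviation with its full reserve:

$$u_l=\overline u_l\ \text{ if }\omega_l<0,\qquad u_l=\underline u_l\ \text{ if }\omega_l>0,\qquad u_l\in[\underline u_l,\overline u_l]\ \text{ if }\omega_l=0.\tag{4}$$

For given gains $D_i(t)$, the closed loop has a solution in the sense of Filippov [17]. It is unique by Gronwall's inequality, because (4) is nonincreasing in $\omega_l$ and $\nabla V$ is Lipschitz.

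**Theorem 1:** In the sinusoidal or a monotone model, let $\mathcal S$ be any closed set of states. If some controller guarantees $(x(t),\omega(t))\in\mathcal S$ for all $t\ge0$, then so does the relay (4).

*Proof:* Suppose that a relay trajectory $(x,\omega,u)$ with gains $D_i(t)$ is outside $\mathcal S$ at time $T$. We construct a damping law under which every admissible input $u'$ produces a nearby trajectory $(x',\omega')$.

For $l\in\mathcal N_D$, let $\pi_l$ be the projection of $\omega_l'$ onto the segment between $0$ and $\omega_l(t)$, and put $r_l=\omega_l'-\pi_l$. Keep the gains $D_i(t)$ and add the damping power $-Kr_l$ at bus $l$. This is a droop with a moving dead zone. Since $r_l$ lies between $0$ and $\omega_l'$, it adds a gain in $[0,K]$.

The relay minimizes $u_l\omega_l$, so $(u_l'-u_l)\omega_l\ge0$. As $\pi_l-\omega_l$ is a nonpositive multiple of $\omega_l$, we get $(u_l'-u_l)(\pi_l-\omega_l)\le0$. The projection property gives $r_l(\pi_l-\omega_l)\ge0$. Hence

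$$(u_l'-u_l-Kr_l)(\omega_l'-\omega_l)\le(u_l'-u_l)r_l-Kr_l^2\le\frac{(\overline u_l-\underline u_l)^2}{4K}.$$

Therefore $\Delta=|x'-x|^2+\sum_iM_i(\omega_i'-\omega_i)^2$ satisfies $\dot\Delta\le C\Delta+C/K$, with $C$ independent of $K$ and $u'$. Since $\Delta(0)=0$, we have $\Delta(T)=O(1/K)$. For large $K$, every admissible input therefore leaves $\mathcal S$. ∎

Theorem 1 covers line limits, frequency limits and bounds on pole slipping, in any combination. It remains to compute what the relay guarantees.

### B. Guaranteed Region and Frequency Restoration

Let $h_l(s)=\max\{-\underline u_ls,-\overline u_ls\}$. This is the energy that the relay absorbs when its bus angle moves monotonically by $s$. Define

$$\Phi(x)=V(x)-p^Tx+\sum_{l\in\mathcal N_D}h_l(x_l),\qquad\mathcal X=\{x:\Phi(x)\le0\}.\tag{5}$$

In a monotone model, $\Phi$ is convex and grows quadratically in every direction not parallel to $\mathbf 1$. Under Assumption 2, it is positive and grows linearly along $\pm\mathbf 1$. Its sublevel sets are then compact.

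**Theorem 2:** In a monotone model under Assumption 2, the relay guarantees $\omega(t)\to0$ and

$$\tfrac12\omega^TM\omega+\Phi(x)\le0\qquad\text{for all }t\ge0.\tag{6}$$

*Proof:* Under (4), $u_l\omega_l=-h_l(\omega_l)$. Since $h_l$ is sublinear, $h_l(x_l(t))\le\int_0^th_l(\omega_l)$. Multiplying (1) by $\omega_i$, summing and integrating gives

$$\tfrac12\omega^TM\omega+\Phi(x)+\int_0^t\omega^TD\omega\le0 .$$

This proves (6). It also shows that $x$, $\omega$ and hence $\dot\omega$ are bounded, and that $\omega$ is square integrable. Barbalat's lemma gives $\omega\to0$. ∎

### C. Control Implementation

The relay can be replaced by a clipped integrator of the local frequency:

$$u_l=\min\{\overline u_l,\ \max\{\underline u_l,\,-kx_l\}\},\qquad k>0.\tag{7}$$

Here $u_l=-h_{l,k}'(x_l)$, where $h_{l,k}(s)=\max_{v\in[\underline u_l,\overline u_l]}(-vs-v^2/2k)$. With $\hat u_l=\max\{\overline u_l,-\underline u_l\}$, we have $h_{l,k}(0)=0$ and $h_{l,k}\ge h_l-\hat u_l^2/2k$. The same energy balance gives Theorem 2 with $\sum_l\hat u_l^2/2k$ on the right side of (6). Thus a finite gain suffices whenever $\mathcal X$ lies in the interior of $\mathcal P$.

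A converter with a first-order lag $T_l$, as in [1], delivers (7) exactly when given the order $u_l+T_l\dot u_l$. This order depends only on $x_l$ and $\omega_l$. It may exceed the reserve interval, although the delivered power does not.

## IV. Properties Analysis

We now show that (6) cannot be improved. Switching the damping can move energy between AC buses with almost no loss, and it can prevent the converters from absorbing more than the amount counted in (5). Write $x=(z,y)$, where $z$ contains the AC angles and $y$ the HVDC angles.

### A. Motions Enforced by the Damping

Consider four ideal operations.

- *Free motion.* For a given time, some AC buses obey (1) without damping. All other buses, which must have zero velocity, stand still.
- *Creep.* With the system at rest, one angle $x_i$ moves along a segment to a new rest point. Except possibly at the end point, the force $p_i+u_i-\partial_iV$ must point strictly forward for every admissible $u_i$.
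- *Stop.* All velocities are set to zero.
- *Kick.* The velocity of one AC bus $i$ jumps by $v$, at a *cost* $M_i|v|$.

Kicks are used only in Theorem 4. There a disturbance $d(t)$ is added to $p$ at the AC buses, and we write $\|d\|_1=\sum_i\int_0^\infty|d_i|$.

**Lemma 1:** Take a finite sequence of operations starting from rest at the origin, and let $\varepsilon>0$. There are a damping law with finitely many switchings and a disturbance, with $\|d\|_1$ equal to the total cost, under which every admissible input brings the state within $\varepsilon$ of the final state.

*Proof:* It suffices to realize one operation, to any tolerance, from all states within some distance $\eta>0$ of its initial state. The tolerances are then chosen backward from the last operation.

On a fixed neighborhood of the ideal path, the forces $p_i+u_i-\partial_iV$ are bounded by a constant $C$. A bus with constant gain $G$ therefore satisfies

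$$|\omega_i(t)|\le|\omega_i(0)|e^{-Gt/M_i}+\frac CG,\qquad|x_i(t)-x_i(0)|\le\frac{M_i|\omega_i(0)|+Ct}{G}.\tag{8}$$

Let $K$ be large. The following estimates are uniform in the input, and they also show that the neighborhood is not left.

For a free motion, use the gain $1/K$ at the free buses and $K$ elsewhere. By (8) and Gronwall's inequality, the error is $O(\eta+1/K)$. For a stop, use the gain $K$ everywhere for a time $K^{-1/2}$. For a kick, use unit gains and a rectangular pulse of area $M_iv$ and duration $1/K$.

For a creep, shorten the segment slightly, so that the forward force is at least some $c_0>0$ near it. Use the gain $K$ at bus $i$ and $K^2$ elsewhere, until $x_i$ reaches the end. By (8), all velocities are $O(\eta+1/K)$. Integrating (1) shows that bus $i$ advances by at least $(c_0t-M_i|\omega_i(t)-\omega_i(0)|)/K$. It thus arrives in time $O(K)$, during which the other buses move by $O(1/K)$. ∎

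Next, fix $y$ and put $W(z)=\Phi(z,y)$ and $F_i=-\partial_iW$. Write $z\sim z'$ if finitely many free motions lead from rest at $z$ to rest at $z'$. Free motions are reversible and conserve energy. Hence $\sim$ is an equivalence relation, and each class lies in a level set of $W$.

Say that bus $i$ *swings back* at $z$ if its coordinate line through $z$ contains a second point $\sigma_iz$ of the same level, with $W$ strictly lower in between and $F_i\ne0$ at both points. Released alone, bus $i$ then oscillates between these points, so $z\sim\sigma_iz$. This is an open condition, and $\sigma_i$ is continuous where it holds. Call $z$ *regular* if every AC bus swings back and $\partial_jF_i\ne0$ for all adjacent AC buses $i,j$.

**Lemma 2:** Let Assumption 1 hold.

1. The class of a regular point contains a neighborhood of that point in its level set.
2. In a monotone model, every level set of $W$ is a single class.

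*Proof:* *Step 1: two buses.* Suppose that $i$ and $j$ swing back at $z$, and that $\beta=\partial_jF_i(z)=\partial_iF_j(z)\ne0$. Hold all other buses. Let $\Gamma$ be the level curve through $z$ in the $(z_i,z_j)$ plane. Near $z$, it is a graph over either coordinate. We show that the class of $z$ contains a neighborhood of $z$ in $\Gamma$. Below, $\xi(t)$ is the trajectory, and all signs refer to values at $z$.

Release bus $i$ alone, and release bus $j$ a short time $\tau$ before $i$ would return to $z$. The acceleration of $i$ stays close to $F_i/M_i\neq0$, so its velocity soon vanishes. Hold it at that position $a(\tau)$. The function $a$ is continuous, with $a(0)=z_i$.

While both buses move, $\dot\xi_i$ has the sign of $-F_i$, and $\xi_j-z_j$ has the sign of $F_j$. The quantity $H=\frac12M_i\dot\xi_i^2+W(\xi_i,z_j)$ starts at $W(z)$, and its derivative

$$\dot H=\dot\xi_i\,\big[F_i(\xi_i,\xi_j)-F_i(\xi_i,z_j)\big]$$

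has the strict sign of $-\beta F_iF_j$. So does $W(a(\tau),z_j)-W(z)$. Hence $a(\tau)-z_i$ has the strict sign of $\beta F_j$.

Bus $j$ now oscillates alone with total energy $W(z)$. One of its turning points is the point of $\Gamma$ near $z$ whose $i$th coordinate is $a(\tau)$, and we end the motion there. As $\tau$ varies, these points cover an arc that leaves $z$ in the direction $\beta(F_j,-F_i)$. Exchanging $i$ and $j$ gives an arc in the opposite direction $\beta(-F_j,F_i)$.

*Step 2: proof of 1).* For adjacent AC buses, define the vector field $X_{ij}=F_j\partial_i-F_i\partial_j$. Its flow follows the curves $\Gamma$. Regular points form an open set, so by Step 1, short flows near a regular point stay in one class. When all $F_i$ are nonzero, the fields belonging to a spanning tree of $\mathcal N_A$ form a basis of the tangent space of the level set. Composing their flows and applying the inverse function theorem proves 1).

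*Step 3: proof of 2).* Now $W$ is strongly convex, and $\partial_jF_i>0$ for adjacent buses. Bus $i$ swings back whenever $F_i\ne0$.

Consider a curve $\Gamma$ for adjacent $i,j$ that is not a single point. On it, $F_i$ and $F_j$ never vanish together. If $F_i(z)\ne0=F_j(z)$, then both are nonzero at $\sigma_iz$. Step 1 at $\sigma_iz$ and the continuity of $\sigma_i$ show that the class of $z$ again contains a neighborhood of $z$ in $\Gamma$. As $\Gamma$ is connected, it lies in one class. Thus the flows of the $X_{ij}$ preserve every class for all times.

Let $\Sigma$ be a level set above the minimum. At each point of $\Sigma$, some force is nonzero. If $F_i\ne0=F_j$ for adjacent buses, then $X_{ij}F_j=F_i\,\partial_j^2W\ne0$. A short flow therefore makes $F_j$ nonzero and keeps the nonzero forces nonzero. Since $\mathcal N_A$ is connected, a composition of such flows carries any given point to a regular point. This composition is a diffeomorphism of $\Sigma$, so 1) shows that every class is open in $\Sigma$. Finally, $\Sigma$ is connected because $|\mathcal N_A|\ge2$. ∎

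The next lemma moves the HVDC angles as well. Each of them advances only in small steps, taken when the network force barely exceeds its reserve.

**Lemma 3:** Consider a monotone model under Assumptions 1 and 2. Let $x^*=(z^*,y^*)$ satisfy $\Phi(x^*)<0$, and $\partial_l\Phi(x^*)=0$ for every $l\in\mathcal N_D$ with $y_l^*\ne0$. Then every point $(z,y^*)$ with $\Phi(z,y^*)<0$ is reached from the origin by finitely many free motions and creeps.

*Proof:* First, with $y$ fixed, one can reach any point of equal or lower $\Phi$. Indeed, move along the level set to a coordinate line through the minimizer of $W$, creep down to the required level, and move along that level set. It therefore suffices to reach $y=y^*$ with $\Phi$ arbitrarily close to $0$.

Only the coordinates with $y_l^*\neq0$ will move, and $y$ will stay in the box with opposite corners $0$ and $y^*$. On this box each $h_l$ is linear, so $\Phi$ has a Lipschitz gradient. It is also strongly convex in $y$. Put $g_l=\operatorname{sgn}(y_l^*)\,\partial_l\Phi$, with derivatives taken within the box. The smallest forward force on bus $l$ over all admissible inputs is $-g_l$. Assumption 2 gives $g_l(0)>0$.

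Fix a large integer $N$, and set $z^k=(k/N)z^*$ and $y^0=0$. Let $Y_k$ be the box with opposite corners $y^k$ and $y^*$. For $1\le k\le N$, let $y^k$ minimize $\Phi(z^k,\cdot)$ over $Y_{k-1}$. Then $y^k$ also minimizes it over $Y_k$, and this holds for $k=0$ too. The points $x^k=(z^k,y^k)$ have the following properties, with constants independent of $N$.

(a) $y^N=y^*$, by the hypothesis on $x^*$.

(b) $|y^k-y^{k-1}|=O(1/N)$. Both points minimize over $Y_{k-1}$ strongly convex functions whose gradients differ by $O(1/N)$.

(c) If coordinate $l$ changes in step $k$, optimality gives $g_l(x^{k-1})\ge0\ge g_l(x^k)$. By (b), both values are $O(1/N)$.

(d) $\Phi(x^k)\le(k/N)\Phi(x^*)$. The point $x^{k-1}+(x^*-x^{k-1})/(N-k+1)$ competes in the minimization that defines $x^k$, so this follows from convexity by induction.

(e) There is $\kappa>0$ such that $y^k=0$ for $k\le\kappa N$, because $g_l(0)>0$.

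Split the steps into changes of one coordinate. There are $O(N)$ changes, each of length $O(1/N)$. Consider a change from $y$ to $y'$ in coordinate $l$ during step $k$, and put

$$Z=\{z:\ g_l(z,y')=0\}.$$

Bus $l$ has an AC neighbor $j$, and $|\partial_jg_l|\ge b$. Hence $Z$ is the graph of a continuous function of the other AC angles, so it is connected and unbounded. By (b) and (c), it contains a point within $O(1/N)$ of $z^k$. By (d) and (e), $\Phi(\cdot,y)\le\kappa\Phi(x^*)/2<0$ at that point when $N$ is large. Thus $\Phi(\cdot,y)$ takes every value above $\kappa\Phi(x^*)/2$ on $Z$.

Provided that the current value of $\Phi$ exceeds this threshold, Lemma 2 moves $z$ into $Z$ without changing $\Phi$. By strict convexity, $g_l<0$ from $y$ up to, but excluding, $y'$. Bus $l$ can therefore creep to $y'$. Since $g_l$ vanishes at the end, $\Phi$ falls by only $O(1/N^2)$.

We start from $\Phi=0$, and the total loss is $O(1/N)$. For large $N$, the proviso thus holds at every change, and we arrive at $y^*$ with $\Phi\ge-O(1/N)$. ∎

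### B. Exact Transient Stability Constraints

**Theorem 3:** Consider a monotone model under Assumptions 1 and 2. If $c\in\mathbb R^{\mathcal N}$ vanishes on $\mathcal N_D$, then

$$\min_{\text{controllers}}\ \sup_{\text{damping laws}}\ \sup_{t\ge0}\ c^Tx(t)=\max_{x\in\mathcal X}c^Tx.\tag{9}$$

More generally, (9) holds if some maximizer has $x_l=0$ at every HVDC bus with $c_l\ne0$. For every AC bus $i$,

$$\min_{\text{controllers}}\ \sup_{\text{damping laws}}\ \sup_{t\ge0}\ |\omega_i(t)|=\sqrt{\frac{-2\min\Phi}{M_i}}.\tag{10}$$

The relay attains all these minima simultaneously.

*Proof:* Theorem 2 gives the upper bounds.

For the lower bound in (9), let $\hat x$ be a maximizer as in the statement. If $\hat x=0$, take $t=0$. Otherwise $\hat x$ is not a multiple of $\mathbf 1$, because $\Phi(\hat x)\le0$. Then $\Phi$ is strictly convex along the ray through $\hat x$, so $\Phi(\lambda\hat x)<0$ for $0<\lambda<1$.

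Starting from $\lambda\hat x$, minimize $\Phi$ over the HVDC angles with $c_l=0$. The resulting point $x^*$ satisfies the hypothesis of Lemma 3, and $c^Tx^*=\lambda c^T\hat x$. By Lemmas 1 and 3, a damping law brings $x$ arbitrarily close to $x^*$ for every admissible input. Let $\lambda\to1$.

For (10), we may assume $\min\Phi<0$. Apply Lemma 3 to a minimizer $x^*$ of $\Phi$, and reach a point with $\Phi=-\varepsilon$ on the $i$th coordinate line through $x^*$. Released alone, bus $i$ passes through $x^*$ with kinetic energy $-\min\Phi-\varepsilon$. Apply Lemma 1 and let $\varepsilon\to0$. ∎

The value in (9) does not depend on the inertias. To apply it to sinusoidal flows, modify each $f_e$ outside a neighborhood of $[\underline s_e,\overline s_e]$ so as to obtain a monotone model. Define $\mathcal X$ using any such modification.

**Corollary 1:** Consider the sinusoidal or a monotone model under Assumptions 1 and 2.

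1. If $\mathcal X\subseteq\mathcal P$, the relay guarantees (3) and $\omega\to0$.
2. If a point of $\mathcal X$ violates an inequality of $\mathcal P$ for a line between two AC buses, no controller guarantees (3).
3. The data $(p,\underline u,\overline u)$ for which $\mathcal X\subseteq\mathcal P$ form a convex set.
4. For DC power flow, let $L$ be the Laplacian with weights $B_e$, and let $c$ be the incidence vector of a line $e$ between two AC buses. The lowest peak flow that can be guaranteed on $e$ is

$$f_e(0)+B_e\min_u\Big\{c^TL^\dagger(p+u)+\sqrt{c^TL^\dagger c}\,\sqrt{(p+u)^TL^\dagger(p+u)}\Big\},\tag{11}$$

where $u$ ranges over the constant admissible inputs with $\mathbf 1^T(p+u)=0$.

*Proof:* The original and modified models have the same trajectories in a neighborhood of $\mathcal P$. Thus 1) follows from Theorem 2. For 2), the proof of Theorem 3 gives a damping law under which every input leaves $\mathcal P$ in the modified model. A trajectory of the original model that stayed in $\mathcal P$ would contradict this.

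For 3), the inclusion means that $\Phi(x)>0$ for every $x\notin\mathcal P$. For fixed $x$, $\Phi(x)$ is affine in the data.

For 4), write $\Phi=\max_u\Phi_u$, where $\Phi_u(x)=\frac12x^TLx-(p+u)^Tx$. For balanced $u$, the expression in braces is the maximum of $c^Tx$ over $\{\Phi_u\le0\}$, a set that contains $\mathcal X$. It remains to find $u$ that gives equality. If $p$ vanishes on $\mathcal N_A$, take $u=-p$.

Otherwise $\min\Phi<0$, so a maximizer $\hat x$ over $\mathcal X$ satisfies the KKT conditions. These give $c=\mu(L\hat x-p-u)$, with $\mu>0$ and an admissible $u$ such that $\Phi_u(\hat x)=\Phi(\hat x)=0$. This $u$ is balanced because $\mathbf 1^Tc=0$. The same conditions show that $\hat x$ maximizes $c^Tx$ over $\{\Phi_u\le0\}$. ∎

The test $\mathcal X\subseteq\mathcal P$ consists of two convex programs per line. It is necessary and sufficient whenever the lines ending at HVDC buses pass it. In (11), the first term in braces gives the steady-state flow, which is the quantity constrained in [1]. The second term gives the transient margin that such a constraint omits.

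The restrictions on the line and on the topology disappear if the damping may couple neighboring buses, even with constant gains.

**Proposition 1:** Consider a monotone model under Assumption 2. Let the damping range over constant symmetric positive definite matrices $D$ with $D_{ij}=0$ for distinct nonadjacent buses. Then (9) holds for every $c$.

*Proof:* The proof of Theorem 2 is unchanged. For the lower bound, assume that the maximum is positive. As in Theorem 3, there is $v$ with $\Phi(v)<0$ and $c^Tv$ arbitrarily close to the maximum. After a perturbation, all $v_i\ne0$. Define $D$ by

$$\omega^TD\omega=K^{-1}|\omega|^2+K\sum_{ij\in\mathcal E}(\omega_i/v_i-\omega_j/v_j)^2 .$$

Take any sequence $K\to\infty$ and any admissible inputs. On bounded time intervals, the energy balance bounds $\omega$ and $\int\omega^TD\omega$ uniformly. A subsequence of the trajectories therefore converges uniformly to a path $s(t)v$.

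Put $m=v^TMv$ and $\phi(s)=V(sv)-sp^Tv+s\sum_lh_l(v_l)$. Taking the inner product of (1) with $v$ and passing to the limit gives $m\ddot s\ge-\phi'(s)$, with $s(0)=\dot s(0)=0$. By convexity, $\phi(s)\le s\Phi(v)<0$ on $(0,1]$, and $\phi'(0)<0$. Hence $s$ increases and satisfies $\frac12m\dot s^2\ge-s\Phi(v)$ until it reaches $1$. This takes at most $\sqrt{-2m/\Phi(v)}$ time units. As the sequence was arbitrary, for large $K$ every input brings $x$ close to $v$. ∎

### C. Loss of Synchronism

Finally, consider the unmodified sinusoidal model without line limits. Let $W(z)=\Phi(z,0)$, and let $\Omega$ be the connected component of $\{W\le0\}$ that contains the origin. Boundedness of $\Omega$ is the classical condition that the initial energy lies below the barrier to escape [7], here with the HVDC angles held fixed.

**Theorem 4:** Consider the sinusoidal model under Assumption 1.

1. Suppose that $\Omega$ is bounded and that $\underline u_l<\partial_lV(z,0)-p_l<\overline u_l$ on $\Omega$ for all $l\in\mathcal N_D$. Then there are $\eta,R>0$ such that the relay guarantees $|x(t)|\le R$ for all $t$ whenever $\|d\|_1<\eta$.
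2. Suppose that $\Omega$ is unbounded. Then, for any reserves and any $\eta,R>0$, there are a damping law and a disturbance with $\|d\|_1<\eta$ under which, for every admissible input, some line angle exceeds $R$ in magnitude.

*Proof:* 1) The set $\Omega$ is a compact component of the closed set $\{W\le0\}$. It therefore has a bounded open neighborhood $U$ on which the reserve inequalities hold, with $W\ge2\varepsilon>0$ on $\partial U$. While $z\in U$, the unique relay solution has $y=0$. The energy $H=\frac12\omega^TM\omega+W$ satisfies $\dot H\le d^T\omega$, and $\omega$ is uniformly bounded while $z\in U$ and $H\le\varepsilon$. For small $\eta$, $H$ thus stays below $\varepsilon$, and $z$ cannot reach $\partial U$.

2) We use free motions, stops and kicks, with $y=0$. A kick, a free motion of one bus and a stop give the following two facts.

- (i) Changing one angle by $s$ between rest points costs $O(\sqrt{|s|})$.
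- (ii) If $W\le W(z)$ on a coordinate segment from $z$ to $z'$, then $z'$ is reached from $z$ at arbitrarily small cost.

Call $z$ *confined* if, on each coordinate line through $z$, the component of $\{W\le W(z)\}$ containing $z$ is bounded. This is an open condition.

On a coordinate line, $W=-A\cos(z_i-\varphi)-qz_i+\text{const}$ with $A\ge0$. If $A\le|q|$, this function is monotone. Otherwise its critical points are nondegenerate, and its local maximum values form an arithmetic progression. A bounded sublevel component therefore lies strictly between two consecutive local maxima. Unless it is a single point, $W$ is strictly lower inside it, and $F_i\ne0$ at its ends.

It follows that every confined point outside

$$\mathcal Z=\Big\{z:\ \prod_iF_i\prod_{ij}\partial_jF_i=0\Big\}$$

is regular. Here the products run over the AC buses and the lines between them. The set $\mathcal Z$ is the zero set of a nonzero analytic function.

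Some AC bus $i$ has $p_i\ne0$, since otherwise the origin is a strict local minimum and $\Omega=\{0\}$. Call "up" the direction of $z_i$ in which $W$ increases at the origin. Take a small box around the origin in which $W$ increases upward, and on whose bottom face $W<0$. That face lies in $\Omega$. Choose $\zeta_0\notin\mathcal Z$ in the box with $E=W(\zeta_0)>0$, so close to the origin that reaching it costs less than $\eta/2$.

Let $\mathcal R$ be the set of rest points reached from $\zeta_0$ at arbitrarily small cost. By (i), $\mathcal R$ is closed and contains every class whose closure it meets. If $\mathcal R$ is unbounded, Lemma 1 proves the claim, because $y=0$ and the graph is connected. Suppose instead that $\mathcal R$ is bounded. By (ii), all its points are confined.

Fix any point of $\Omega$. Choose a polynomial path $\gamma:[0,1]\to\{W<E\}$ that ends there and starts on the bottom face directly below $\zeta_0$. Such a path exists because $\Omega$ lies in one component of this open set. Let $\zeta(s)$ be the first point above $\gamma(s)$ with $W=E$, when there is one. Then $\zeta(0)=\zeta_0$. Let $s^*$ be the supremum of those $s\le1$ for which $\zeta$ is defined and lies in $\mathcal R$ on all of $[0,s]$.

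If $s^*>0$, the points $\zeta(s)$ accumulate, as $s\uparrow s^*$, at a point of $\mathcal R$ above $\gamma(s^*)$. There $W=E$, and $W\le E$ in between. Since that point is confined, it equals $\zeta(s^*)$. Thus $\zeta(s)\in\mathcal R$ on all of $[0,s^*]$, and confinement gives $F_i(\zeta(s))\ne0$ there.

By the implicit function theorem, $\zeta$ is analytic on a neighborhood of $[0,s^*]$. Since $\zeta_0\notin\mathcal Z$, it meets $\mathcal Z$ only at isolated parameter values. If $s^*<1$, the points $\zeta(s)$ with $s$ slightly larger than $s^*$ are therefore regular. By Lemma 2, they lie in one class. This class accumulates at $\zeta(s^*)$, so it lies in $\mathcal R$, contrary to the definition of $s^*$.

Hence $\zeta(1)\in\mathcal R$, and (ii) gives $\gamma(1)\in\mathcal R$. We conclude that $\Omega\subseteq\mathcal R$, which contradicts the boundedness of $\mathcal R$. ∎

## V. Case Study

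Consider the chain 0–1–2–3 with DC power flow, unit susceptances and zero pre-fault flows. Buses 0 and 3 are HVDC buses, each with reserve $\pm r$. Bus 1 loses one unit of power, and $r>1/2$. We monitor the flow $P$ from bus 2 to bus 1.

If bus 3 supplies $s$ and bus 0 supplies $1-s$, the steady-state flow is $P=s$. Formula (11), applied in both directions, gives the narrowest interval that any controller can guarantee:

$$\max_s\Big\{s-\sqrt{(1-s)^2+2s^2}\Big\}\ \le\ P(t)\ \le\ \min_s\Big\{s+\sqrt{(1-s)^2+2s^2}\Big\},$$

where $1-r\le s\le r$.

| Reserve $r$ | Smallest steady-state $\lvert P\rvert$ | Narrowest guaranteed interval |
|---|---|---|
| $2/3$ | $1/3$ | $[-1/3,\ (1+\sqrt6)/3]$ |
| $\ge1$ | $0$ | $[-1/3,\ 1]$ |

For $r\ge1$, a steady-state design can satisfy any positive limit on this line. Nevertheless, no controller can guarantee a transient limit below $1$, however large the reserves are. The relay guarantees the limit $1$ without communication. The two ends of the interval come from different dispatches, $s=2/3$ and $s=0$, and the relay attains both bounds at once.

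## VI. Conclusion

For lossless swing networks with arbitrary positive time-varying damping, a local frequency relay is a worst-case optimal emergency controller. Under the stated topology and reserve assumptions, a convex energy test gives its guarantee, and no controller can improve that test on lines between AC buses. With sufficient reserves, the energy barrier is also exact for robust synchronism.

The converse results use both very large and very small gains, so they do not apply when the damping is known to lie in a narrow range. Lines that end at HVDC buses are covered by Theorem 1, but their exact worst-case flow is obtained only under the extra condition of Theorem 3 or with coupled damping. Regulation cost is not optimized here, and it remains a task for coordinated schemes such as [1].
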